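# Multi-Band $H_\infty$ Analysis: The Price of Stacking Frequency Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $H_\infty$ norm over one frequency interval can be computed by a semidefinite program in the state–input covariance, where the interval enters as one matrix inequality. This paper asks what the program computes when several such inequalities are imposed together. It is no longer exact, but it overestimates the squared norm by a factor that is bounded independently of the system. For a low-frequency and a high-frequency constraint that leave the band $\theta_1\le|\theta|\le\theta_2$, the worst-case factor is exactly $2/(1-r)$, where $r=\tan(\theta_1/2)/\tan(\theta_2/2)$. The proof also extracts an in-band sinusoid that achieves this guarantee. For $d$ stop bands with a bounded ratio of stop-band to pass-band widths, the factor is $O(d)$, and this order cannot be improved.

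## Notation

$X^*$ is the conjugate transpose and $X^\dagger$ the pseudoinverse of $X$, and $X\succeq0$ means that $X$ is positive semidefinite. For Hermitian $X$, $|X|=(X^2)^{1/2}$. We write $j=\sqrt{-1}$ and identify a frequency $\theta$ with the point $\zeta=e^{j\theta}$.

## I. Introduction

We study the gain of a linear time-invariant system over a union of frequency bands. A single band is handled by the generalized Kalman–Yakubovich–Popov (KYP) lemma [3], [4]. You and Gattami [1] gave its primal form, a semidefinite program (SDP) in the covariance of state and input. One matrix inequality confines the input to low frequencies, and another confines it to high frequencies. Each is exact on its own, because every feasible covariance splits into admissible sinusoids by an argument going back to Rantzer [2].

Both inequalities are linear in the same variable, so it is natural to impose both and call the result a band-pass analysis. More generally, one can add an inequality for each unwanted band. The dual problem then has one Lyapunov matrix and one multiplier per stop band. The stacked inequalities also have a time-domain meaning, as in [5].

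There is reason to expect a loss. Exact certificates on unions of intervals use enlarged multipliers [6], products of the constraints [7], or higher degrees [8], [9]. In operator terms, Krein showed that one gap of a symmetric operator can be preserved by a self-adjoint extension [10], whereas preserving several gaps requires further conditions [11]. To our knowledge, the size of the loss has not been bounded, and it could conceivably grow with the order of the system or the sharpness of its resonances.

We show that it does not. For two constraints we determine the worst case exactly, over all orders and all numbers of inputs and outputs. The rank one decomposition is replaced by an approximate one: every feasible covariance is equivalent, up to a fixed factor in the semidefinite order, to a sum of in-band sinusoids. We then extend this to any number of stop bands by a different argument. The results are similar in spirit to the theorem that an intersection of spectral disks is a $K$-spectral set [12], which we do not use.

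## II. Band-pass $H_\infty$ analysis

### A. Problem formulation

Consider
$$x_{k+1}=Ax_k+Bw_k,\qquad z_k=Cx_k+Dw_k,$$
with complex matrices, $A$ Schur stable, and transfer function $\mathcal M(\zeta)$. Fix $d$ open arcs $(\phi_i-\alpha_i,\phi_i+\alpha_i)$, $0<\alpha_i<\pi$, with disjoint closures. These are the *stop bands*. Their complement $\Omega$ consists of $d$ *pass bands*. The quantity of interest is
$$\gamma=\max_{\theta\in\Omega}\|\mathcal M(e^{j\theta})\|.$$

Put $E_0=[I\;\,0]$, $E_1=[A\;\,B]$, $E_w=[0\;\,I]$ and $E_z=[C\;\,D]$. A vector $v$ is a *sinusoid* of frequency $\theta$ if $E_1v=e^{j\theta}E_0v$. In that case $E_zv=\mathcal M(e^{j\theta})E_wv$. The stacked program is
$$\mu=\max_{V\succeq0}\ \operatorname{Tr}(E_zVE_z^*)\quad\text{s.t.}\quad\operatorname{Tr}(E_wVE_w^*)\le1,\tag{1}$$
$$E_0VE_0^*=E_1VE_1^*,\tag{2}$$
$$e^{-j\phi_i}E_1VE_0^*+e^{j\phi_i}E_0VE_1^*\preceq2\cos\alpha_i\,E_0VE_0^*,\quad i=1,\dots,d.\tag{3}$$

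If $v$ is a sinusoid with frequency in $\Omega$, then $vv^*$ satisfies (2) and (3). Hence $\mu\ge\gamma^2$, with equality when $d=1$ [1]. Let $K(\Omega)$ be the smallest constant such that
$$\mu\le K(\Omega)\,\gamma^2\quad\text{for every Schur stable system.}$$

In the rest of this section, $\Omega=\{\theta_1\le|\theta|\le\theta_2\}$ with $0<\theta_1<\theta_2<\pi$. Then (3) is the pair of constraints from [1]:
$$2\cos\theta_2\,E_0VE_0^*\preceq E_1VE_0^*+E_0VE_1^*\preceq2\cos\theta_1\,E_0VE_0^*.$$

**Example 1.** Let $\theta_1=\pi/3$, $\theta_2=2\pi/3$ and $z_k=w_k+w_{k-2}$, with state $(w_{k-2},w_{k-1})$. Then $\gamma=1$. The white-noise covariance $V=I_3$ satisfies both constraints, so $\mu\ge2$.

### B. Main result

Put $\tau_i=\tan(\theta_i/2)$ and $r=\tau_1/\tau_2\in(0,1)$.

**Theorem 1.** *For the band $\theta_1\le|\theta|\le\theta_2$,*
$$K(\Omega)=\frac{2}{1-r}.$$
*The constant is approached by real second-order systems with one input and one output.*

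No controllability assumption is needed. Note that $K(\Omega)$ tends to $2$, not to $1$, when both stop bands shrink to points.

The proof needs three preliminary results. The first and third hold for any $\Omega$.

Let $V\succeq0$ satisfy (2) and (3). Factor $V=LL^*$ and put $F=E_0L$, $G=E_1L$, so that $FF^*=GG^*$. Call $u$ a *mode* of frequency $\theta$ if $Gu=e^{j\theta}Fu$. A *$\kappa$-decomposition* of $V$ is a finite family of modes $u_i$, with frequencies in $\Omega$, such that
$$\kappa I\preceq\sum_iu_iu_i^*\preceq I.$$

**Lemma 2.** *If every feasible $V$ has a $\kappa$-decomposition, then $K(\Omega)\le1/\kappa$.*

*Proof.* The vectors $v_i=Lu_i$ are sinusoids with frequencies in $\Omega$, and $\kappa V\preceq\sum v_iv_i^*\preceq V$. Therefore
$$\kappa\operatorname{Tr}(E_zVE_z^*)\le\sum\|E_zv_i\|^2\le\gamma^2\sum\|E_wv_i\|^2\le\gamma^2.\qquad\square$$

The next proposition is the core of the argument. We shrink the eigenvectors that lie in the stop band and add auxiliary eigenvalues at $\pm1$. The weights are chosen so that a compression pushes the unwanted eigenvalues out of the stop band.

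**Proposition 3 (Approximate rank one decomposition).** *Let $T$ be Hermitian with $\|T\|\le1$, and let $0<r<1$. Let $\mathcal D$ be a subspace with $\|Tf\|\ge r\|f\|$ for all $f\in\mathcal D$. Then there are vectors $u_i$ and real numbers $t_i$ such that*
$$r\le|t_i|\le1,\qquad(T-t_iI)u_i\perp\mathcal D,\qquad\frac{1-r}{2}\,I\preceq\sum_iu_iu_i^*\preceq I.$$

*Proof.* Eigenvectors of $T$ for the eigenvalues $\pm r$ can serve as vectors $u_i$. We split them off and replace $\mathcal D$ by its projection onto their orthogonal complement, which preserves the hypothesis. So assume that
$$T=T_1\oplus T_2,\qquad\Delta_1=T_1^2-r^2I\succ0,\qquad\Delta_2=r^2I-T_2^2\succ0.$$
Let $p$ be the size of $T_2$. If $p=0$, an orthonormal eigenbasis of $T$ works, so assume $p\ge1$.

*Step 1: construction.* For $(f_1,f_2)\in\mathcal D$ we have $\|\Delta_2^{1/2}f_2\|\le\|\Delta_1^{1/2}f_1\|$. Hence there is a contraction $\Xi$ with $\Delta_2^{1/2}f_2=\Xi\Delta_1^{1/2}f_1$ on $\mathcal D$. Define
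$$W=\begin{bmatrix}-\Delta_1^{1/2}\Xi^*\\ \Delta_2^{1/2}\end{bmatrix},\qquad\Lambda=I\oplus\tfrac12(I-|T_2|),$$
$$N_\pm=(I\pm T_2)(I-|T_2|)^{-1}-\tfrac12\,\Xi(I\pm T_1)\Xi^*.$$
The matrix $W$ has rank $p$, and its range is orthogonal to $\mathcal D$. Also $N_\pm\succeq0$, since the first term is $\succeq I$ and the subtracted term is $\preceq I$. Put
$$\tilde T=T\oplus I_p\oplus(-I_p),\qquad\tilde W=\begin{bmatrix}\Lambda^{-1/2}W\\ \sqrt{1-r^2}\,N_+^{1/2}\\ \sqrt{1-r^2}\,N_-^{1/2}\end{bmatrix}.$$
Let $\hat T$ be the compression of $\tilde T$ to $\ker\tilde W^*$, a subspace of codimension $p$.

*Step 2: the spectrum of $\hat T$.* By the choice of $N_\pm$,
$$\tilde W^*(I\pm\tilde T)(\tilde T^2-r^2I)^{-1}\tilde W=\Xi(I\pm T_1)\Xi^*-2(I\pm T_2)(I-|T_2|)^{-1}+2N_\pm=0.$$
Linear combinations of these two identities give $\tilde W^*(\tilde T\mp rI)^{-1}\tilde W=0$. So the $p$ independent columns of $(\tilde T\mp rI)^{-1}\tilde W$ lie in $\ker\tilde W^*$, and they are eigenvectors of $\hat T$ for the eigenvalue $\pm r$.

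The matrix $\tilde T$ has exactly $p$ eigenvalues in $[-r,r]$. By Cauchy interlacing, $\hat T$ has at most $2p$ there, and we have found all of them. Since $\|\hat T\|\le1$, every eigenvalue $t_i$ of $\hat T$ satisfies $r\le|t_i|\le1$.

*Step 3: the vectors.* Let $e_i$ be an orthonormal eigenbasis of $\hat T$. Let $u_i$ be $\Lambda^{1/2}$ times the component of $e_i$ in the original space. The vector $(\tilde T-t_iI)e_i$ lies in the range of $\tilde W$, and $\Lambda$ commutes with $T$. Hence $(T-t_iI)u_i$ lies in the range of $W$ and is orthogonal to $\mathcal D$. With $\Gamma=\tilde W^*\tilde W$, we have $\sum e_ie_i^*=I-\tilde W\Gamma^{-1}\tilde W^*$, so
$$\sum_iu_iu_i^*=\Lambda-W\Gamma^{-1}W^*\preceq I.$$

*Step 4: the lower bound.* Put $\kappa=(1-r)/2$. Then
$$\Lambda-\kappa I=\tfrac{1+r}{2}I\oplus\tfrac12(rI-|T_2|)\succ0.$$
By Schur complements, it suffices to show that $\Gamma\succeq W^*(\Lambda-\kappa I)^{-1}W$. Direct computation gives
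$$\Gamma=2(I+|T_2|)-\Xi(I-T_1^2)\Xi^*,$$
$$W^*(\Lambda-\kappa I)^{-1}W=2(rI+|T_2|)+\tfrac{2}{1+r}\,\Xi(T_1^2-r^2I)\Xi^*.$$
Their difference is
$$2(1-r)(I-\Xi\Xi^*)+\tfrac{1-r}{1+r}\,\Xi(I-T_1^2)\Xi^*\succeq0.\qquad\square$$

Lower bounds on $K(\Omega)$ come from lightly damped scalar systems.

**Lemma 4 (Test systems).** *Suppose that no $n$th root of unity lies in $\Omega$. Let $\sigma$ be a positive measure on the circle with $\int|\zeta^n-1|^2d\sigma>0$ and*
$$\int\big(\cos\alpha_i-\cos(\theta-\phi_i)\big)\,|f(\zeta)|^2\,d\sigma\ge0\tag{4}$$
*for all $i$ and all polynomials $f$ of degree less than $n$. Then every polynomial $g\ne0$ of degree at most $n$ satisfies*
$$K(\Omega)\ \ge\ \frac{\int|g|^2\,d\sigma}{\int|\zeta^n-1|^2\,d\sigma}\cdot\Big(\max_\Omega\frac{|g|^2}{|\zeta^n-1|^2}\Big)^{-1}.$$

*Proof.* For $0<\varrho<1$, realize $g(\zeta)/(\zeta^n-\varrho)$ in controller form. Then $v=(1,\zeta,\dots,\zeta^{n-1},\zeta^n-\varrho)^T$ is a sinusoid for every $\zeta$, and $E_zv=g(\zeta)$. The matrix $V=\int vv^*d\sigma$ satisfies (2), and (4) is exactly (3). After scaling $V$ we get $\mu\ge\int|g|^2d\sigma\big/\int|\zeta^n-\varrho|^2d\sigma$. Now let $\varrho\to1$. $\square$

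*Proof of Theorem 1.* For the upper bound, let $V$ be feasible and put
$$F_+=F+G,\qquad F_-=\frac{G-F}{j\tau_2}.$$
From $FF^*=GG^*$ we get $F_+F_-^*=F_-F_+^*$. With $Z=FG^*+GF^*$, we also get $F_+F_+^*=2FF^*+Z$ and $\tau_2^2F_-F_-^*=2FF^*-Z$. Since $\cos\theta_i=(1-\tau_i^2)/(1+\tau_i^2)$, the two band constraints become
$$r^2F_+F_+^*\preceq F_-F_-^*\preceq F_+F_+^*.\tag{5}$$

By the right inequality and Lemma 8 in the appendix, $F_-=F_+T$ for a Hermitian contraction $T$. The left inequality says that $\|Tf\|\ge r\|f\|$ on the range $\mathcal D$ of $F_+^*$. The vectors from Proposition 3 therefore satisfy $F_-u_i=t_iF_+u_i$. This means that $u_i$ is a mode of frequency $2\arctan(\tau_2t_i)\in\Omega$. Lemma 2 now gives $K(\Omega)\le2/(1-r)$.

For the lower bound we use Lemma 4 with $n=2$. Put $c=|\zeta+1|^2$ and $s=|\zeta-1|^2/\tau_2^2$. The trigonometric moments of order at most two of an even measure are determined by the integral of $(c^2,cs,s^2)$. At $\theta=\theta_2,\,0,\,\theta_1,\,\pi$, this triple is a positive multiple of $(1,1,1)$, $(1,0,0)$, $(1,r^2,r^4)$, $(0,0,1)$, respectively. Now
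$$(1,r^2,r^2)=r^2(1,1,1)+(1-r^2)(1,0,0)=(1,r^2,r^4)+r^2(1-r^2)(0,0,1).$$
So there is an even measure $\sigma$ on $\{0,\pm\theta_2\}$ with $\int(c^2,cs,s^2)\,d\sigma=(1,r^2,r^2)$. It has the same moments of order at most two as a measure on $\{\pm\theta_1,\pi\}$. Each stop band is avoided by one of the two measures, so (4) holds.

Take $g=(\zeta-1)^2/\tau_2^2+r(\zeta+1)^2$. Then $|g|^2=(s-rc)^2$ and $|\zeta^2-1|^2=\tau_2^2cs$. Their integrals are $2r^2(1-r)$ and $\tau_2^2r^2$. On $\Omega$ we have $t=\sqrt{s/c}\in[r,1]$, and
$$\frac{|g|^2}{|\zeta^2-1|^2}=\frac{(t-r/t)^2}{\tau_2^2}\le\frac{(1-r)^2}{\tau_2^2}.$$
Hence $K(\Omega)\ge2/(1-r)$. $\square$

**Remark 1.** In continuous time, the constraints for the band $\omega_1\le|\omega|\le\omega_2$ are $FG^*+GF^*=0$ and $\omega_1^2FF^*\preceq GG^*\preceq\omega_2^2FF^*$. These give (5) with $F_+=F$, $F_-=G/(j\omega_2)$ and $r=\omega_1/\omega_2$. Thus $\mu\le\frac{2\omega_2}{\omega_2-\omega_1}\gamma^2$. On an octave band, the norm is overestimated by at most a factor of two.

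### C. Extracting an in-band input

The proof gives a finite rounding procedure.

**Algorithm 1**

**Input:** An optimal solution $V$ of (1)–(3).

**Output:** A sinusoid with frequency in $\Omega$ and squared gain at least $(1-r)\mu/2$.

1. Factor $V=LL^*$ and form $F_\pm$.
2. Find a Hermitian contraction $T$ with $F_-=F_+T$, as in [3].
3. Compute the pairs $(u_i,t_i)$ of Proposition 3.
4. Among the nonzero $v_i=Lu_i$, choose one that maximizes $\|E_zv_i\|/\|E_wv_i\|$.
5. Return $w_k=e^{j\theta k}E_wv_i$, with $\theta=2\arctan(\tau_2t_i)$.

The guarantee follows from the proof of Lemma 2, because the largest ratio is at least the ratio of the sums.

### D. Connection to the generalized KYP lemma

The dual of (1)–(3) minimizes $\lambda\ge0$ over $P=P^*$ and $Q_i\succeq0$, subject to
$$E_z^*E_z-\lambda E_w^*E_w+E_1^*PE_1-E_0^*PE_0+\sum_i\big(2\cos\alpha_i\,E_0^*Q_iE_0-e^{-j\phi_i}E_0^*Q_iE_1-e^{j\phi_i}E_1^*Q_iE_0\big)\preceq0.$$
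It is strictly feasible: take $A^*PA-P\prec-C^*C$, with $Q_i\succ0$ small and $\lambda$ large. So its infimum is $\mu$, and $K(\Omega)$ is also the exact worst-case conservatism of this matrix inequality.

Theorem 1 also extends the time-domain statement of [5] to two simultaneous constraints.

**Corollary 5.** *Let $w$ be square summable and $x_0=0$. Put $X_\pm=\sum_k(x_{k+1}\pm x_k)(x_{k+1}\pm x_k)^*$. If $\tau_1^2X_+\preceq X_-\preceq\tau_2^2X_+$, then*
$$\sum_k\|z_k\|^2\le\frac{2\gamma^2}{1-r}\sum_k\|w_k\|^2.$$

*Proof.* Let $v_k=(x_k,w_k)$. The matrix $V=\sum_kv_kv_k^*$ satisfies (2) because $x_0=0$, and the hypothesis is (5). $\square$

## III. Analysis with many stop bands

With more stop bands the loss can be larger, but it remains independent of the system.

**Theorem 6.** *Let $d\ge2$.*

*(a) If every stop band has length at most $\ell_s$ and every pass band has length at least $\ell_p$, then*
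$$K(\Omega)\le1408\,d\,(1+\ell_s/\ell_p)^2.$$

*(b) If $\phi_i=2\pi i/d$ and $\alpha_i=\alpha<\pi/d$ for all $i$, then*
$$K(\Omega)\ge\frac{\tan(d\alpha/2)}{\tan(\alpha/2)}>d.$$

Thus linear growth in $d$ is the correct order when $\ell_s/\ell_p$ is bounded. For $d=2$, the bound in (b) equals the constant of Theorem 1. We have not optimized the number in (a).

For (a) we need decompositions with continuous spectrum. A *spectral measure* of $(F,G)$ is a positive semidefinite matrix measure $\Sigma$ on the circle, of total mass $I$, with
$$(G-\zeta F)\,d\Sigma(\zeta)=0.$$
Averages of spectral measures are again spectral measures.

Each stop band, taken alone, is avoided by some spectral measure. This is the decomposition of [1]. To see it, replace $G$ by $-e^{-j\phi_i}G$ and take $\theta_2=\pi-\alpha_i$ in the proof of Theorem 1. The right inequality in (5) holds, and the eigenvectors of $T$ form an orthonormal basis of modes with frequencies outside that band.

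**Proposition 7.** *Under the hypothesis of Theorem 6(a), every feasible $V$ has a spectral measure with*
$$\Sigma(\Omega)\succeq\frac{1}{1408\,d\,(1+\ell_s/\ell_p)^2}\,I.$$

The idea is to use, near each stop band, the measure that avoids it. The mismatch between neighboring measures is controlled by mass in the pass band between them. The estimates are in the appendix.

*Proof of Theorem 6.* (a) The matrix $\Sigma(\Omega)\preceq I$ is an integral of matrices $uu^*$, where $u$ ranges over unit modes with frequency in $\Omega$. These modes form a compact set. By Carathéodory's theorem, $\Sigma(\Omega)$ is a finite sum of nonnegative multiples of such matrices. Lemma 2 applies.

(b) Put $\rho=\cos\frac{(d+1)\alpha}{2}\big/\cos\frac{(d-1)\alpha}{2}$. Then
$$\frac{1+\rho}{1-\rho}=\cot\frac{d\alpha}{2}\cot\frac{\alpha}{2}>0,$$
so $|\rho|<1$. Let $\sigma$ spread the masses $(1\pm\rho)/2$ uniformly over the solutions of $\zeta^d=\pm1$. Then $\int\zeta^d\,d\sigma=\rho$, and $\int\zeta^q\,d\sigma=0$ for $0<q<d$.

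By symmetry, it suffices to check (4), with $n=d$, for the band centered at $0$. Let $S$ be the $d\times d$ nilpotent shift, and let $J=e_1e_d^*+e_de_1^*$, where $e_1,e_d$ are coordinate vectors. Condition (4) says that
$$\Theta(\rho)=2\cos\alpha\,I-S-S^*-\rho J\succeq0.$$

The skew-circulant matrix $\Theta(-1)$ has eigenvalues $2\cos\alpha-2\cos\frac{(2i+1)\pi}{d}>0$. The matrix $J$ has exactly one positive eigenvalue. Therefore $\Theta(-1)-xJ$ is singular for exactly one $x>0$, and it is positive semidefinite there. Now $\Theta(\rho)$ annihilates the vector with entries $\cos\big((i-\frac{d+1}{2})\alpha\big)$, $i=1,\dots,d$. Hence that value is $x=1+\rho$, and (4) holds.

Apply Lemma 4 with $g=\zeta^d+1$. The ratio of the integrals is $(1+\rho)/(1-\rho)$, and the maximum over $\Omega$ is $\cot^2(d\alpha/2)$. This gives the first inequality. The second follows from strict convexity of the tangent. $\square$

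## IV. Conclusion

Stacking finite-frequency constraints makes the covariance program inexact, but only by a factor that depends on the bands. For a low-frequency and a high-frequency constraint, this factor is exactly $2/(1-r)$, and a solution can be rounded to an in-band sinusoid within it. For $d$ stop bands, the worst case has order $d$ when the ratio of widths is bounded. Two questions remain open: whether the bound in Theorem 6(b) is exact for $d\ge3$, and whether the square in Theorem 6(a) can be replaced by the first power.

## References

[1] S. You and A. Gattami, "$H_\infty$ analysis revisited," arXiv:1412.6160, 2014.

[2] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems Control Lett.*, vol. 28, 1996.

[3] T. Iwasaki, G. Meinsma, and M. Fu, "Generalized S-procedure and finite frequency KYP lemma," *Math. Probl. Eng.*, vol. 6, pp. 305–320, 2000.

[4] T. Iwasaki and S. Hara, "Generalized KYP lemma: unified frequency domain inequalities with design applications," *IEEE Trans. Automat. Control*, vol. 50, 2005.

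[5] T. Iwasaki, S. Hara, and A. L. Fradkov, "Time domain interpretations of frequency domain inequalities on (semi)finite ranges," *Systems Control Lett.*, vol. 54, 2005.

[6] G. Pipeleers, T. Iwasaki, and S. Hara, "Generalizing the KYP lemma to multiple frequency intervals," *SIAM J. Control Optim.*, vol. 52, 2014.

[7] S. Kuhlmann and M. Marshall, "Positivity, sums of squares and the multi-dimensional moment problem," *Trans. Amer. Math. Soc.*, vol. 354, 2002.

[8] A. Zalar, "Matrix Fejér–Riesz theorem with gaps," arXiv:1503.06034, 2015.

[9] A. Jindal and A. Zalar, "Operator Fejér–Riesz theorems with gaps and degree bounds," arXiv:2611.02967, 2026.

[10] M. G. Krein, "The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications I," *Mat. Sbornik*, vol. 20, 1947.

[11] V. A. Derkach and M. M. Malamud, "Generalized resolvents and the boundary value problems for Hermitian operators with gaps," *J. Funct. Anal.*, vol. 95, 1991.

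[12] C. Badea, B. Beckermann, and M. Crouzeix, "Intersections of several disks of the Riemann sphere as $K$-spectral sets," *Commun. Pure Appl. Anal.*, vol. 8, 2009.

[13] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. Univ. of California Press, 1958.

## Appendix

### A. Known results

**Lemma 8** (Krein [10]; Iwasaki, Meinsma and Fu [3]). *If $F_+F_-^*=F_-F_+^*$ and $F_-F_-^*\preceq F_+F_+^*$, then $F_-=F_+T$ for some $T=T^*$ with $\|T\|\le1$.*

**Lemma 9** (Szegő, see [13]). *Let $\Psi$ be a positive Borel function on the circle, bounded and bounded away from zero. The infimum of $\int|f|^2\Psi\,\frac{d\theta}{2\pi}$ over polynomials $f$ with $f(0)=1$ is $\exp\int\log\Psi\,\frac{d\theta}{2\pi}$.*

### B. Comparing spectral measures

For $|a|<1$, put
$$b_a=\frac{\zeta-a}{1-\bar a\zeta},\qquad H_a=\frac{1+\bar a\zeta}{1-\bar a\zeta}=\frac{1+|a|^2+2\bar a\,b_a}{1-|a|^2}=p_a+jq_a.$$
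Here $p_a$ is the Poisson kernel. The map $b_a$ carries $d\omega_a=p_a\,d\theta/2\pi$ to normalized arc length. The measure $\Sigma_a$ below is the classical central, or maximum entropy, extension with base point $a$.

**Lemma 10.** *There is a spectral measure $\Sigma_a$ with the following property. Let $\psi>0$ be a Borel function, bounded and bounded away from zero, with $\int\log\psi\,d\omega_a\ge0$. Let $\Sigma$ be any spectral measure and $h$ any vector. Then $\sigma=h^*\Sigma h$ and $\sigma_a=h^*\Sigma_ah$ satisfy*
$$\Big|\int H_a\,d\sigma-\int H_a\,d\sigma_a\Big|\le2\int\psi\,p_a\,d\sigma_a.$$

*Proof.* Put $F_a=F-\bar aG$ and $G_a=G-aF$. Then $F_aF_a^*=G_aG_a^*$, and the defining equation of a spectral measure is equivalent to
$$(G_a-b_aF_a)\,d\Sigma=0.\tag{6}$$
The matrix $R=F_a^\dagger G_a$ is a partial isometry with $R^*=G_a^\dagger F_a$, $F_aR=G_a$ and $G_aR^*=F_a$.

Since $R$ is a contraction, Herglotz's theorem gives a positive semidefinite measure $\Sigma_a$ with $\int b_a^q\,d\Sigma_a=R^q$ for all $q\ge0$. The last two identities for $R$ show that $\int b_a^q(G_a-b_aF_a)\,d\Sigma_a=0$ for every integer $q$. So $\Sigma_a$ is a spectral measure.

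Let $\Pi=I-F_a^\dagger F_a$ and $\Pi'=I-G_a^\dagger G_a$. By (6), the contraction $X=\int b_a\,d\Sigma$ satisfies $F_aX=G_a$ and $G_aX^*=F_a$. Hence $X-R=\Pi X=X\Pi'$. It follows that $X-R=\Pi X\Pi'$, and
$$|h^*(X-R)h|\le\|\Pi h\|\,\|\Pi'h\|.\tag{7}$$

Put $u=\Pi h$. Since $\Pi R=0$, we have $u^*\Sigma_au=\|u\|^2\omega_a$. For the same reason, $\int f(b_a)\,u^*d\Sigma_a\,h=\|u\|^2$ for every polynomial $f$ with $f(0)=1$. The Cauchy–Schwarz inequality gives
$$\|u\|^2\le\int\psi p_a\,d\sigma_a\cdot\int\frac{|f(b_a)|^2}{\psi p_a}\,d\omega_a.$$
We have $\int\log p_a\,d\omega_a=-\log(1-|a|^2)$. Minimizing over $f$ by Lemma 9 therefore yields
$$\|\Pi h\|^2\le(1-|a|^2)\int\psi p_a\,d\sigma_a.$$
The same bound holds for $\Pi'h$, because $R\Pi'=0$. Insert both bounds in (7) and use the formula for $H_a$ in terms of $b_a$. $\square$

### C. Proof of Proposition 7

*The measures.* Put $y=\ell_p/8$. In each pass band, mark the two points at distance $2y$ from its ends. List the marks as $\beta_1<\dots<\beta_{2d}$, with indices read cyclically. Consecutive marks are at least $4y$ apart, and each arc $|\theta-\beta_i|\le2y$ lies in $\Omega$.

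Let $a_i=e^{-y+j\beta_i}$, and write $H_i,p_i,q_i,\Sigma_i$ for the corresponding objects of Appendix B. Then $|H_i|\le M:=\coth(y/2)$. With $\vartheta=\theta-\beta_i$,
$$q_i-jp_i=\frac{\sin\vartheta-j\sinh y}{\cosh y-\cos\vartheta}=\sum_{\nu\in\mathbb Z}\frac{2}{\vartheta+2\pi\nu+jy},\tag{8}$$
where the series is summed symmetrically.

At most one stop band lies between $\beta_{i-1}$ and $\beta_i$. Let $\Sigma_i'$ be a spectral measure that avoids it, or any spectral measure if there is none. Let $\Sigma$ be the average of the $4d$ measures $\Sigma_i,\Sigma_i'$. Fix $h$, let $\sigma_i,\sigma_i'$ be the associated scalar measures, and put
$$m=\sum_i\big(\sigma_i(\Omega)+\sigma_i'(\Omega)\big)=4d\,h^*\Sigma(\Omega)h,\qquad s_i=\int p_i\,d\sigma_i.$$

*Changing the measure.* By (8), the arc $|\theta-\beta_i|\le2y$ has $\omega_{a_i}$-measure at least $\frac2\pi\arctan2>\frac23$. So Lemma 10 applies with $\psi=3$ on this arc and $\psi=1/9$ elsewhere. Replacing $\Sigma_i$ by any other spectral measure thus changes $\int H_i\,d\sigma_i$ by at most
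$$\epsilon_i=\tfrac29s_i+6M\sigma_i(\Omega).\tag{9}$$

*Localizing functions.* Define
$$\chi_i=(p_{i-1}+q_{i-1})+(p_i-q_i).$$
Then $\chi_i\le2\sqrt2M$. We claim that $\chi_i\le0$ outside the arc $[\beta_{i-1}-2y,\ \beta_i+2y]$. By (8), $\chi_i$ is a sum over $\nu$ of terms
$$\frac2y\Big(\frac{x'+1}{x'^2+1}-\frac{x-1}{x^2+1}\Big),\qquad x=\frac{\theta+2\pi\nu-\beta_i}{y},\quad x'=\frac{\theta+2\pi\nu-\beta_{i-1}}{y}\ge x+4.$$
Outside the arc, every term has $x\ge2$ or $x'\le-2$. In the first case,
$$\frac{x'+1}{x'^2+1}\le\frac1{x'-1}\le\frac1{x+3}\le\frac{x-1}{x^2+1}.$$
The second case reduces to the first under $(x,x')\mapsto(-x',-x)$. This proves the claim.

On that arc, $\sigma_i'$ is carried by $\Omega$. Therefore
$$\int\chi_i\,d\sigma_i'\le2\sqrt2M\,\sigma_i'(\Omega).$$
On the other hand, (9) gives
$$\int\chi_i\,d\sigma_i'\ge\int(p_{i-1}+q_{i-1})\,d\sigma_{i-1}+\int(p_i-q_i)\,d\sigma_i-\sqrt2(\epsilon_{i-1}+\epsilon_i).$$
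When we sum over $i$, the integrals of the $q_i$ cancel. This leaves
$$\sum s_i\le\sqrt2\sum\epsilon_i+\sqrt2M\sum\sigma_i'(\Omega)\le\tfrac{2\sqrt2}{9}\sum s_i+6\sqrt2Mm.$$
Hence $\sum s_i\le13Mm$. Using (9) once more,
$$\int\sum_ip_i\,d\sigma_1\le\sum_i(s_i+\epsilon_i)\le22Mm.\tag{10}$$

*Conclusion.* By (8),
$$\frac{p_i}{M}=\frac{\cosh y-1}{\cosh y-\cos\vartheta}\ge\frac{y^2}{y^2+\vartheta^2}.$$
Every point of a stop band is within $\ell_s/2+2y$ of a mark. So $\sum_ip_i\ge M/c_0$ outside $\Omega$, where $c_0=1+(2+4\ell_s/\ell_p)^2$. By (10), the mass of $\sigma_1$ outside $\Omega$ is at most $22c_0m$, and its mass in $\Omega$ is at most $m$. Thus
$$\|h\|^2\le(1+22c_0)\,m\le1408\,d\,(1+\ell_s/\ell_p)^2\;h^*\Sigma(\Omega)h.$$
Since $\Sigma$ does not depend on $h$, the proposition follows. $\square$
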